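# LLM Evaluation across Generations: Scale Drift and Semiparametric Efficiency without Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluation platforms for large language models (LLMs) retire both models and prompts, so only contemporaries are compared. A low-rank score matrix still identifies the gap between a new model and a long-retired one, but existing efficiency theory requires every comparison to have positive probability. We study $L$ successive eras, each with $d$ new models, $d$ new tasks and $n$ pairwise comparisons. We determine the efficiency bound, up to constants, as an explicit sum of products of leverage scores. Under steady progress the optimal variance grows like $L^3/n$, against $L/n$ in a model without tasks. Smooth drift of rank-$r$ factors can raise it to $L^{4r-1}/n$. When each era is well conditioned, we construct an asymptotically normal estimator that attains the exact bound whenever $L=o(n)$ and $d\log^2n=o(n)$. The condition on $L$ is sharp. If $L\gg n$ and $r\ge2$, no matchmaking rule can distinguish linear progress from a history whose last generation is an exact copy of its first.

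## 1. Introduction

A leaderboard is read both as a ranking of current models and as a record of progress. The second reading involves comparisons that never took place. Old models are withdrawn, old prompts leak into training data, and the past is connected to the present only through a chain of overlapping generations.

Li, Simchi-Levi and Sun (2026a) model such platforms by a latent score array $T^\star$ of low rank, observed through Bradley–Terry–Luce (BTL) outcomes:
$$
\mathbb P(\text{model }a\text{ beats model }b\text{ on task }u)=\sigma(T^\star_{au}-T^\star_{bu}),\qquad \sigma(\eta)=(1+e^{-\eta})^{-1}.
$$
They derive the efficiency bound $V_{\rm eff}$ for a functional of $T^\star$ and construct one-step estimators. Their guarantees need an overlap condition, under which all comparisons have probabilities of the same order. They also list time among the possible contexts. For that context overlap must fail, since a model cannot be tested before its release. We therefore ask:

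*If only contemporaries are compared, how does the efficiency bound grow with elapsed time, and over how many generations can it be attained?*

Without tasks, an era can lose track only of the origin of the ability scale, and the errors add as in a series of resistors. With latent tasks, an era can also lose track of the units and the directions of the axes. Such an error multiplies all the progress made afterwards.

### 1.1. Our contributions

**An efficiency bound without overlap.** Theorem 3.1 evaluates $V_{\rm eff}$ up to constants, with no incoherence or condition-number assumption. Each era contributes the leverage of the target task among that era's tasks, multiplied by the leverage of the target model among that era's models. The laws $L^3$ and $L^{4r-1}$ follow.

**Efficient inference along a growing chain.** A one-step remainder of order $d/n$ per era may accumulate to $Ld/n$. This is negligible against the relative standard error $\sqrt{L/n}$ only if $n\gg Ld^2$. Theorem 4.3 attains the exact bound under
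$$
n\gg L+d\log^2n .
$$
It covers averages over many models and tasks as well as single gaps. It needs no assumption on the entrywise constant $C_A$ of Li, Simchi-Levi and Sun (2026a), which we show is bounded within an era.

**A sharp horizon.** Theorem 5.1 shows that $n\gg L$ is necessary, even with adaptive matchmaking.

**Other retirement schedules.** Proposition 5.2 gives the order of $V_{\rm eff}$ for any schedule of task reuse. It is governed by an electrical flow in which each generation injects its progress as current.

### 1.2. Closely related literature

**Low-rank inference and BTL models.** The closest works are Li, Simchi-Levi and Sun (2026a) and its sequel (2026b), which retains near-uniform sampling and a condition on $C_A$. Huang and Gu (2026) obtain rowwise inference for sparsely observed generalized factor models. For BTL models without tasks, accuracy on a general comparison graph is governed by effective resistance (Hendrickx, Olshevsky and Saligrama, 2020). Barooah and Hespanha (2007) develop matrix-valued resistances for linear measurements.

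**Linking along chains.** Accumulating error is familiar in test equating, where Battauz (2013) gives delta-method standard errors for chains of item response models. Ho et al. (2025) link AI benchmarks over time. Bishop and Yu (2014) and Zheng and Tang (2024) align overlapping, directly observed low-rank blocks, and the latter prove normal approximations. The cubic mechanism resembles the effect of heading error in odometry (Kelly, 2004). We know of no earlier result that gives efficiency, or the sharp admissible length, for a growing chain of sparsely observed high-dimensional blocks. Our impossibility proof adapts the slow-rotation idea of Mermin and Wagner (1966); see Abbe et al. (2018) for related statistical results.

**Higher-order debiasing.** We estimate Taylor terms from independent batches, following Koltchinskii and Li (2023). Related constructions appear in Robins et al. (2008), Bonhomme, Jochmans and Weidner (2024), and, for infinitely smooth functionals, Chang and Kuchibhotla (2026). To use the device here, we show that the population score equation has a holomorphic inverse on a polydisc of dimension-free radius. This uses a structure of the information matrix that is familiar from Simons and Yao (1999) and Fernández-Val and Weidner (2016).

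### 1.3. Organization

Section 2 sets up the model, and Section 3 computes the efficiency bound. Section 4 constructs the estimator. Section 5 treats the horizon and other retirement schedules. All proofs are in the appendices.

## 2. Model setting

The models form generations $\mathcal M_0,\dots,\mathcal M_L$, and the tasks form pools $\mathcal U_1,\dots,\mathcal U_L$. Each set has size $d\ge r+1$. The scores are
$$
T^\star_{au}=\theta_a^\top v_u,\qquad \theta_a,v_u\in\mathbb R^r,
$$
where the factors are unknown and deterministic, and $r$ is fixed and known.

In era $g=1,\dots,L$ we observe $n$ independent pairs $(X,Y)$. The design $X=(e_a-e_b)e_u^\top$ has law $\pi_g$, with $\{a,b\}\subset\mathcal M_{g-1}\cup\mathcal M_g$ and $u\in\mathcal U_g$. Each pair of models has a fixed orientation. Given $X$, the outcome $Y$ is Bernoulli with logit $\eta^\star_X=\langle T^\star,X\rangle$. Eras are independent.

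**Assumption 2.1 (Design within an era).** The laws $\pi_g$ are known. Each comparison allowed in era $g$ has probability at most $B/d^3$. Those between the two different generations have probability at least $1/(Bd^3)$.

The substitution $\theta\mapsto M\theta+c$, $v\mapsto M^{-\top}v$ changes no score difference. We call a choice of such coordinates a *frame*.

Let $\alpha,\beta,w$ be probability vectors on $\mathcal M_L,\mathcal M_0,\mathcal U_1$. Write $\theta_\alpha=\sum_a\alpha_a\theta_a$, and define $\theta_\beta$ and $v_w$ likewise. The target is
$$
\psi=\langle\Gamma,T^\star\rangle=\delta^\top v_w,\qquad \Gamma=(\alpha-\beta)w^\top,\qquad \delta=\theta_\alpha-\theta_\beta .
$$
Point masses give a single score gap. Uniform weights give average progress on the original tasks. Reversing time gives the same theory for the latest tasks.

Let $\mu_g$ and $\Sigma_g$ be the empirical mean and covariance of $\{\theta_a:a\in\mathcal M_g\}$. Put
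$$
\Delta_g=\mu_g-\mu_{g-1},\qquad S_g=\frac1d\sum_{u\in\mathcal U_g}v_uv_u^\top .
$$

**Assumption 2.2 (Stable diversity).** For all $g$, all $a\in\mathcal M_g$ and all $u$,
$$
|\theta_a-\mu_g|,\ |\Delta_g|,\ |v_u|\le B,\qquad \Sigma_g,\ S_g\succeq B^{-2}\mathrm{Id},\qquad |v_w|\ge B^{-1}.
$$

This bounds the gaps between contemporaries but allows $\psi$ to be of order $L$. We say that progress is *steady* if $v_w^\top\Delta_g\ge1/B$ for every $g$.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_\infty$ is the largest absolute entry. Constants $c,C$, and those implicit in $\asymp$, depend only on $r$ and $B$ unless stated otherwise.

## 3. Semiparametric efficiency: leverage and the cubic law

Let $\mathbb T$ be the space of perturbations $H_{au}=\dot\theta_a^\top v_u+\theta_a^\top\dot v_u$, and let $I(\eta)=\sigma(\eta)\{1-\sigma(\eta)\}$. Define
$$
\mathcal I(H)=\sum_{g=1}^L\mathbb E_{\pi_g}\big[I(\eta^\star_X)\langle H,X\rangle^2\big],\qquad
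V_{\rm eff}=\sup_{H\in\mathbb T}\{2\langle\Gamma,H\rangle-\mathcal I(H)\}. \tag{3.1}
$$
This is the variational form of the bound $\langle P_{\mathbb T}\Gamma,A^{-1}P_{\mathbb T}\Gamma\rangle$ of Li, Simchi-Levi and Sun (2026a), scaled so that the optimal variance is $V_{\rm eff}/n$. Their column centering affects neither term of (3.1). If $H^\star$ is a maximizer, the efficient influence function is
$$
\phi(X,Y)=\{Y-\sigma(\eta^\star_X)\}\langle H^\star,X\rangle .
$$

For $g\ge1$ define the leverages
$$
\tau_g=v_w^\top S_g^{-1}v_w,\qquad \lambda_g=(\theta_\alpha-\mu_g)^\top\Sigma_g^{-1}(\theta_\alpha-\mu_g).
$$
Define $\lambda_0$ by the same formula with $\theta_\beta$ in place of $\theta_\alpha$. Put $\Omega_g=\Sigma_{g-1}+\Sigma_g+\Delta_g\Delta_g^\top$.

**Theorem 3.1 (Efficiency bound along a chain).** *Suppose Assumption 2.1 holds and all $\Sigma_g,S_g$ are invertible. Let $I_{\min}$ be the least value of $I(\eta^\star_X)$ over allowed comparisons. Then*
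$$
\frac2B\,V_{\rm iso}\le V_{\rm eff}\le\frac B{I_{\min}}\,V_{\rm iso},
$$
*where*
$$
\begin{aligned}
V_{\rm iso}={}&\sum_{g=1}^L\tau_g(1+\lambda_{g-1}+\lambda_g)\\
&+(d|\alpha|^2-1-\lambda_L)\,\tau_L+(d|\beta|^2-1-\lambda_0)\,\tau_1+(d|w|^2-\tau_1)\,\delta^\top\Omega_1^{-1}\delta .
\end{aligned}
$$

The second line is the cost of locating the target models and tasks within their own eras. In the first line, the term $1$ accounts for drift of the origin. The terms $\lambda_g$ account for drift of the axes.

**Corollary 3.2 (Cubic law).** *Under Assumptions 2.1 and 2.2,*
$$
V_{\rm eff}\asymp W:=d|\alpha|^2+d|\beta|^2+d|w|^2|\delta|^2+\sum_{g=1}^L\big(1+|\mu_L-\mu_g|^2\big). \tag{3.2}
$$
*Under steady progress, $V_{\rm eff}\asymp L^3$ for uniform weights, and $V_{\rm eff}\asymp dL^2+L^3$ for a single gap.*

The relative standard error of average progress is therefore $\sqrt{L/n}$. It increases as the history lengthens. In a BTL model without tasks it would decrease, like $1/\sqrt{Ln}$.

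**Example 3.3 (Smooth drift).** Fix $d$. Give the $j$th member of $\mathcal M_g$ or $\mathcal U_g$ the date $x=(g+j/d)/L$. Let
$$
\theta=(x,\dots,x^r),\qquad v=(1,x,\dots,x^{r-1}).
$$
The centered score matrix has bounded entries, bounded incoherence and bounded condition number. Nevertheless, every single gap with $a\in\mathcal M_L$, $b\in\mathcal M_0$, $u\in\mathcal U_1$ has
$$
V_{\rm eff}\asymp L^{4r-1},
$$
with constants that also depend on $d$. The usual global assumptions thus cannot replace diversity among contemporaries.

## 4. Linked estimation and upper bound analysis

Set
$$
\kappa=\Big(\frac{L+d\log^2n}{n}\Big)^{1/2},\qquad n_1=\lfloor\kappa n\rfloor,\qquad \varepsilon=\Big(\frac{d\log^2n}{n_1}\Big)^{1/2}.
$$
In this section Assumptions 2.1 and 2.2 hold, $n\to\infty$ and $\kappa\to0$. Hence $\varepsilon\to0$ and $L/n_1\to0$. Everything except $r$ and $B$ may vary with $n$.

### 4.1. Local frames and linear links

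Each era is described in its own frame by
$$
\xi_g=(\Theta_g^-,\Theta_g^+,V_g)\in\mathbb R^{3d\times r}.
$$
The three blocks hold the factors of $\mathcal M_{g-1}$, $\mathcal M_g$ and $\mathcal U_g$. Write $\bar\Theta=[\mathbf 1,\Theta]$. Given a pilot estimate $\xi_g^0$, let $Z_g$ be the Moore–Penrose inverse of $\bar\Theta_g^{0-}$. We fix the frame of era $g$ by requiring
$$
Z_g\bar\Theta_g^-=\mathrm{Id}_{r+1}. \tag{4.1}
$$

**Lemma 4.1 (Initial estimator).** *There are pilots, using $n_1$ comparisons per era, such that the following holds for all $g$ with probability $1-o(1)$. In a frame $\theta\mapsto M_g(\theta-\mu_{g-1})+c_g$ with $|M_g|,|M_g^{-1}|,|c_g|\le C$, the true parameter $\xi_g^\star$ satisfies (4.1) and $\|\xi_g^0-\xi_g^\star\|_\infty\le C\varepsilon$.*

For $g<L$ define the link and the mismatch
$$
A_g=Z_{g+1}\bar\Theta_g^+,\qquad R_g=\bar\Theta_g^+-\bar\Theta_{g+1}^-A_g .
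$$
At the truth, both $\bar\Theta_g^+$ and $\bar\Theta_{g+1}^-$ describe generation $g$. By (4.1), $A_g$ is then the affine change from frame $g+1$ to frame $g$, and $R_g=0$. Writing $\xi=(\xi_1,\dots,\xi_L)$, we have $\psi=\Psi(\xi^\star)$ for
$$
\Psi(\xi)=\big(\alpha^\top\bar\Theta_L^+A_{L-1}\cdots A_1-\beta^\top\bar\Theta_1^-\big)\begin{pmatrix}0\\ V_1^\top w\end{pmatrix}.
$$
The normalization makes $A_g$ an affine function of the parameter of a single era. Unbiased estimates of the $\xi_g$ therefore give independent, unbiased links.

### 4.2. Debiasing within an era

Fix an era and drop its index. Let $\mathcal S=\{z:Zz^-=0\}$, where $z^-$ is the first block of $z$, and let $\Pi$ be the orthogonal projector onto $\mathcal S$. Write $\eta_X(\xi)$ for the logit and $D_X(\xi)$ for its gradient. Superscripts $0$ and $\star$ denote evaluation at $\xi^0$ and $\xi^\star$. On $\mathcal S$ define
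$$
\begin{aligned}
J(\xi)&=d\,\Pi\,\mathbb E_\pi\big[I(\eta_X(\xi))D_X(\xi)D_X(\xi)^\top\big]\Pi,\\
\Phi(z)&=d\,\Pi\,\mathbb E_\pi\big[D_X^0\{\sigma(\eta_X(\xi^0+z))-\sigma(\eta_X^0)\}\big].
\end{aligned}
$$
The vectors $d\,\Pi D^0_{X_i}\{Y_i-\sigma(\eta^0_{X_i})\}$ are unbiased for $\Phi(\xi^\star-\xi^0)$. Let $\hat m$ be their average over $n'$ fresh comparisons. For each $k$, let $\hat m_{k1},\dots,\hat m_{kk}$ be their averages over $k$ disjoint batches of size $\lfloor n'/k\rfloor$.

Expand the local inverse as $\Phi^{-1}(m)=\sum_{k\ge1}F_k[m,\dots,m]$, with $F_k$ symmetric and multilinear. Set
$$
\hat\xi=\xi^0+F_1[\hat m]+\sum_{k=2}^{\lceil\log n\rceil}F_k[\hat m_{k1},\dots,\hat m_{kk}]. \tag{4.2}
$$
The first correction is the usual one-step update.

**Proposition 4.2 (Negligible bias and efficient covariance).** *Condition on a pilot satisfying Lemma 4.1, and let $n_1\le n'\le n$. For large $n$,*
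$$
\|J(\xi^0)^{-1}\|_{\infty\to\infty}\le C,\qquad \|\mathbb E\hat\xi-\xi^\star\|_\infty\le n^{-20},\qquad \operatorname{Cov}(\hat\xi-\ell)\preceq C\varepsilon^2\frac d{n'}\,\mathrm{Id},
$$
*where*
$$
\ell=\frac d{n'}\sum_{i=1}^{n'}J(\xi^\star)^{-1}\Pi D^\star_{X_i}\{Y_i-\sigma(\eta^\star_{X_i})\},\qquad \operatorname{Cov}(\ell)=\frac d{n'}J(\xi^\star)^{-1}\preceq C\frac d{n'}\,\mathrm{Id}.
$$

The first inequality gives $C_A=O(1)$ for a single era, for every fixed $B$. Indeed, a target with bounded entries has a factor gradient with entries $O(d)$, so its efficient direction has entries $O(d^2)$.

### 4.3. The estimator and the main result

Each intermediate generation is measured twice, so the mismatches $R_g$ can serve as control variates. From now on $J$ is block diagonal over eras, $R=(R_g)_{g<L}$, and derivatives are taken within (4.1).

**Algorithm 1 (Linked estimator).**

1. Split each era into parts of sizes $n_1$, $n_1$ and $n-2n_1$.
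2. Compute $\xi^0$ from the first parts. Apply (4.2) to the second parts to get $\tilde\xi$, and to the third parts to get $\hat\xi$.
3. Choose $\tilde\Lambda$ in the range of $R'(\xi^0)$ to minimize $d\,\gamma^\top J(\xi^0)^{-1}\gamma$, where $\gamma=\nabla\Psi(\tilde\xi)-R'(\xi^0)^\top\Lambda$. Call the minimum $\hat V$.
4. Output $\hat\psi=\Psi(\hat\xi)-\langle\tilde\Lambda,R(\hat\xi)\rangle$ and $\hat V$. If a required inverse does not exist, output zeros.

**Theorem 4.3 (CLT, variance estimation and optimality).** *Suppose Assumptions 2.1 and 2.2 hold and $(L+d\log^2n)/n\to0$. Then*
$$
\hat\psi-\psi=\frac1n\sum_{g=1}^L\sum_{i=1}^n\phi(X_{gi},Y_{gi})+o_P\big(\sqrt{V_{\rm eff}/n}\big),
$$
$$
\frac{\sqrt n\,(\hat\psi-\psi)}{\sqrt{V_{\rm eff}}}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\hat V}{V_{\rm eff}}\xrightarrow{P}1 .
$$
*Moreover, there are curves $T_t$ of rank-$r$ score matrices through $T^\star$ such that*
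$$
\lim_{t_0\to\infty}\liminf_{n\to\infty}\ \inf_{\check\psi}\ \sup_{|t|\le t_0}\frac{n\,\mathbb E_t\{\check\psi-\psi(T_t)\}^2}{V_{\rm eff}}\ge1,
$$
*where the infimum is over all estimators.*

### 4.4. Proof outline and technical challenges

A bias in the links can add up linearly in $L$, whereas centered errors add up like $\sqrt L$. Proposition 4.2 turns the error caused by the $O(d)$ nuisance parameters into a small centered error. The product of the links then has a martingale expansion. The remainders, relative to $\sqrt{V_{\rm eff}/n}$, are as follows.

| Source of error | Relative size |
|---|---|
| Truncation of (4.2) | $O(n^{-5})$ |
| Higher-order terms within eras | $O_P(\varepsilon)$ |
| Products of errors in $\Psi$ | $O_P(\sqrt{(L+d)/n})$ |
| Products of errors in $R$ | $O_P(n^{-1/2})$ |
| Estimated weights $\tilde\Lambda$ | $O_P(\varepsilon+\sqrt{L/n_1})$ |

## 5. The horizon and extensions

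### 5.1. Impossibility beyond the horizon

In this subsection comparisons may be chosen adaptively. Era $g$ may also use a task from any pool $\mathcal U_j$, in which case the comparison has *age* $|g-j|$. The two models still come from $\mathcal M_{g-1}\cup\mathcal M_g$.

**Theorem 5.1 (Progress versus a closed loop).** *Let $r,L\ge2$. Suppose $T^\star$ satisfies Assumption 2.2, $\mu_g=g\Delta$, and the last generation is a translate of the first. There is a rank-$r$ matrix $T'$, satisfying Assumption 2.2 with the same $B$, whose last generation is an exact copy of its first. Under every sampling rule,*
$$
\mathrm{KL}(\mathbb P_{T^\star}\,\|\,\mathbb P_{T'})\le\frac C{L^2}\,\mathbb E_{T^\star}\sum_i(1+\mathrm{age}_i)^2 .
$$
*In particular, with $n$ comparisons per era on current tasks, the two error probabilities of any test sum to at least*
$$
\max\Big\{\tfrac12e^{-Cn/L},\ 1-\sqrt{Cn/L}\Big\}.
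$$

For uniform weights and steady progress, $\psi(T^\star)\asymp L$ while $\psi(T')=0$. Theorem 4.3 and (3.2) give $\hat\psi-\psi=o_P(L)$ under both. Hence, provided $d\log^2n=o(n)$, the two histories can be distinguished consistently **if and only if $L=o(n)$**.

In rank one, the same proof hides a change in the size of progress by a factor tending to $e-1$, with $B$ replaced by $eB$. So $L=o(n)$ is necessary for consistency in relative error in every rank.

### 5.2. Extension to arbitrary retirement schedules

Suppose era $g$ gives a share $q_{gp}$ of its comparisons to pool $p$, with $\sum_pq_{gp}=1$. Assume that Assumption 2.1 holds conditionally on the pool, and that Assumption 2.2 holds for all pools. Let $\alpha,\beta$ be uniform, and let $w$ be uniform on a pool $p_0$ that is used at least once.

Join generation $g$ to pool $p$ with conductance $c_{gp}=q_{gp}+q_{g+1,p}$, where $q_{0p}=q_{L+1,p}=0$. Consider $\mathbb R^r$-valued flows $f$ in which each generation $g\ge1$ injects $\Delta_g$ and $p_0$ absorbs the total. Let
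$$
\mathcal E=\min_f\sum_{g,p}\frac{|f_{gp}|^2}{c_{gp}} .
$$

**Proposition 5.2 (Progress as current).** *We have $V_{\rm eff}\asymp L+\mathcal E$. In particular, suppose progress is steady, and modify the design of Section 2 by giving $\mathcal U_1$ a share $q\le1/2$ in every later era. For $p_0=1$ and $L\ge2$,*
$$
V_{\rm eff}\asymp\frac{L^3}{1+qL^2}.
$$

Any share $q\gg L^{-2}$ on the original tasks therefore breaks the cubic law.

Attainment of the bound is proved only in the setting of Theorem 4.3. Example 3.3 and Proposition 5.2 concern the bound itself. Unknown designs and higher-order tensors are not treated.

# Supplementary material

## Appendix A. Proofs for Section 3

### A.1. Proof of Theorem 3.1

**Step 1: an isotropic form.** Let
$$
\mathcal I_{\rm iso}(H)=\sum_g\frac1{d^3}\sum_{a\in\mathcal M_g,\ b\in\mathcal M_{g-1},\ u\in\mathcal U_g}(H_{au}-H_{bu})^2 .
$$
For a fixed task, the sum of squared contrasts within the two generations is $d^2$ times the sum of their two variances. This is at most the sum across the generations. Assumption 2.1 and $I\le1/4$ therefore give
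$$
(I_{\min}/B)\,\mathcal I_{\rm iso}\le\mathcal I\le(B/2)\,\mathcal I_{\rm iso}.
$$
It remains to evaluate (3.1) with $\mathcal I_{\rm iso}$ in place of $\mathcal I$.

**Step 2: an orthogonal decomposition.** By least squares within each generation and pool, write uniquely
$$
\dot\theta_a=t_g+P_g(\theta_a-\mu_g)+\rho_a,\qquad \dot v_u=-Q_g^\top v_u+\zeta_u .
$$
Here $\sum\rho_a(1,\theta_a^\top)=0$ over $\mathcal M_g$, and $\sum\zeta_uv_u^\top=0$ over $\mathcal U_g$. Put
$$
s_g=t_g-t_{g-1}-Q_g\Delta_g,\qquad K_g^+=P_g-Q_g,\qquad K_g^-=Q_g-P_{g-1}.
$$
For $a\in\mathcal M_g$, $b\in\mathcal M_{g-1}$ and $u\in\mathcal U_g$,
$$
H_{au}-H_{bu}=v_u^\top\big\{s_g+K_g^+(\theta_a-\mu_g)+K_g^-(\theta_b-\mu_{g-1})+\rho_a-\rho_b\big\}+(\theta_a-\theta_b)^\top\zeta_u .
$$
These six terms are orthogonal under the uniform product measure. Averaging over $u$ separates the last one from the others, and averaging over $a$ and $b$ separates the rest. Era $g$ thus contributes
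$$
\begin{aligned}
&|S_g^{1/2}s_g|^2+|S_g^{1/2}K_g^+\Sigma_g^{1/2}|^2+|S_g^{1/2}K_g^-\Sigma_{g-1}^{1/2}|^2\\
&\qquad+\frac1d\sum_{a\in\mathcal M_{g-1}\cup\mathcal M_g}\rho_a^\top S_g\rho_a+\frac1d\sum_{u\in\mathcal U_g}\zeta_u^\top\Omega_g\zeta_u .
\end{aligned}\tag{A.1}
$$

**Step 3: the target.** The affine maps $f_g(\theta)=t_g+P_g(\theta-\mu_g)$ satisfy
$$
f_g(\theta)-f_{g-1}(\theta)=s_g+K_g^+(\theta-\mu_g)+K_g^-(\theta-\mu_{g-1}).
$$
Telescoping at $\theta_\alpha$ gives
$$
\begin{aligned}
\langle\Gamma,H\rangle={}&v_w^\top\Big[\sum_{g=1}^L\{s_g+K_g^+(\theta_\alpha-\mu_g)\}+\sum_{g=2}^LK_g^-(\theta_\alpha-\mu_{g-1})+K_1^-(\theta_\beta-\mu_0)\Big]\\
&+v_w^\top(\rho_\alpha-\rho_\beta)+\delta^\top\zeta_w .
\end{aligned}
$$
The variables $s_g,K_g^\pm$ can be chosen freely, so the supremum splits into separate quadratic problems. Those for $s_g$, $K_g^+$ and $K_g^-$ have values $\tau_g$, $\tau_g\lambda_g$ and $\tau_g\lambda_{g-1}$.

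Let $\alpha^\perp$ be the residual of $\alpha$ after regression on $(1,\theta_a)$ over $\mathcal M_L$. The problem for $\rho$ on $\mathcal M_L$ has value $d|\alpha^\perp|^2\tau_L$, and $d|\alpha^\perp|^2=d|\alpha|^2-1-\lambda_L$. The problem on $\mathcal M_0$ is the same with $\beta$, $\lambda_0$ and $\tau_1$.

Finally, the residual $w^\perp$ of $w$ after regression on $v_u$ has $d|w^\perp|^2=d|w|^2-\tau_1$. The problem for $\zeta$ has value $d|w^\perp|^2\delta^\top\Omega_1^{-1}\delta$. These values sum to $V_{\rm iso}$. ∎

### A.2. Proofs of Corollary 3.2 and Example 3.3

Assumption 2.2 gives $I_{\min}\asymp\tau_g\asymp1$, $\Omega_1\asymp\mathrm{Id}$ and $\lambda_0\le C$. It also gives $1+\lambda_g\asymp1+|\mu_L-\mu_g|^2$ for $g\ge1$. The three endpoint terms of $V_{\rm iso}$ are nonnegative. The quantities subtracted in them total at most $C(1+|\delta|^2)$, which is at most a constant times the sum over eras. This proves (3.2). Under steady progress $|\mu_L-\mu_g|\asymp L-g$, which gives the two special cases.

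In Example 3.3, $I_{\min}\asymp1$. For $g\ge1$,
$$
1+\lambda_g=\sup_{\deg p\le r}\frac{p(x_a)^2}{d^{-1}\sum_{a'\in\mathcal M_g}p(x_{a'})^2}=\sum_{k=0}^rp_k(Lx_a-g)^2,
$$
where the $p_k$ are the orthonormal polynomials on $\{1/d,\dots,1\}$. Hence $1+\lambda_g\asymp(1+L-g)^{2r}$. The same argument in degree $r-1$ gives $\tau_g\asymp g^{2r-2}$. The sum over eras has order $L^{4r-1}$, and the endpoint terms are $O(L^{2r})$. ∎

## Appendix B. Detailed proofs for Section 4

Call a row of $\xi_g$ a *node*. A comparison involves three nodes. By Assumption 2.1, a given node occurs with probability at most $C/d$, and two given nodes occur together with probability at most $C/d^2$.

### B.1. Proof of Lemma 4.1

We use a global fit followed by nodewise refinement, a scheme also used by Li, Simchi-Levi and Sun (2026b).

Fix an era. Let $\mathcal C$ be the compact set of parameters such that:

- $\mathbf 1^\top\Theta^-=0$, and all rows have norm at most $2B$;
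- the two generation covariances and $V^\top V/d$ are at least $B^{-2}\mathrm{Id}$.

The truth $\xi^\circ$, written in the frame $\theta\mapsto\theta-\mu_{g-1}$, lies in $\mathcal C$. Let $\xi^1$ maximize the log-likelihood $\mathcal L$ of half the pilot sample over $\mathcal C$.

Logits are bounded on $\mathcal C$, so the Hellinger affinity satisfies
$$
\mathbb E\,e^{\{\mathcal L(\xi)-\mathcal L(\xi^\circ)\}/2}\le\exp\big(-cn_1\,\mathbb E_\pi\{\eta_X(\xi)-\eta_X^\star\}^2\big).
$$
An entrywise $n^{-1}$-net of $\mathcal C$ has log-cardinality at most $Cd\log n$. Rounding to the net changes $\mathcal L$ by at most $C$. Markov's inequality and a union bound give $\mathbb E_\pi\{\eta_X(\xi^1)-\eta_X^\star\}^2\le C\varepsilon^2$ with probability at least $1-n^{-2}$.

Stack both generations into $\Theta$, and set $\mathcal D=\Theta^1V^{1\top}-\Theta^\circ V^{\circ\top}$. Its columns sum to zero over the older generation. The bound on cross-generation contrasts therefore gives $|\mathcal D|\le Cd\varepsilon$.

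Let $Q=(\Theta^{1\top}\Theta^1)^{-1}\Theta^{1\top}\Theta^\circ$. Then $|Q|\le C$ and $|V^1-V^\circ Q^\top|\le C\sqrt d\,\varepsilon$. Since $V^1$ is well conditioned, $|Q^{-1}|\le C$. The identity
$$
(\Theta^1-\Theta^\circ Q^{-1})V^{1\top}=\mathcal D-\Theta^\circ Q^{-1}(V^1-V^\circ Q^\top)^\top
$$
now shows that $\xi^\dagger=(\Theta^\circ Q^{-1},V^\circ Q^\top)$ satisfies $|\xi^1-\xi^\dagger|\le C\sqrt d\,\varepsilon$.

For each node $j$, maximize the log-likelihood of the other half of the pilot sample over that node, holding all other nodes at $\xi^1$. Let the maximizer be row $j$ of $\xi^0$, with an arbitrary value if none exists. This is a concave problem in $r$ variables. Multiply its objective by $d/n_1$.

At $\xi_j^\dagger$, the conditional mean of the gradient has norm at most $(C/d)\sum_k|\xi_k^1-\xi_k^\dagger|\le C\varepsilon$. Its fluctuation is at most $C\varepsilon$ by Bernstein's inequality. By the matrix Chernoff inequality, the objective is $c$-strongly concave on the unit ball around $\xi_j^\dagger$. These statements hold for all nodes with probability at least $1-n^{-2}$. Concavity then gives $\|\xi^0-\xi^\dagger\|_\infty\le C\varepsilon$.

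Finally, $G=Z\bar\Theta^{\dagger-}$ equals $\mathrm{Id}+O(\varepsilon)$, and its first column is $(1,0,\dots,0)^\top$. The change of frame $\bar\Theta^\dagger\mapsto\bar\Theta^\dagger G^{-1}$, with the corresponding change of $V$, produces $\xi^\star$. A union bound over $L\le n$ eras finishes the proof. ∎

### B.2. Proof of Proposition 4.2

**Step 1: the inverse information.** Let $\mathcal J=d\,\mathbb E_\pi[I(\eta_X^0)D_X^0D_X^{0\top}]$, and let $J_0=J(\xi^0)=\Pi\mathcal J\Pi$. The absolute row sums of $\mathcal J$ are bounded. The entries of $\mathrm{Id}-\Pi$ are $O(1/d)$.

Apply (A.1) at $\xi^0$. A direction $z\in\mathcal S$ has $t_{g-1}=0$ and $P_{g-1}=0$. Hence $s_g$ and $K_g^\pm$ control $t_g$, $P_g$ and $Q_g$, and (A.1) is at least $c|z|^2/d$. So $c\,\mathrm{Id}\preceq J_0\preceq C\,\mathrm{Id}$ on $\mathcal S$.

Write $\mathcal J=\mathcal J_{\rm diag}+\mathcal J_{\rm off}$, where $\mathcal J_{\rm diag}$ consists of the $r\times r$ node blocks. Each block is at least $c\,\mathrm{Id}$, and the entries of $\mathcal J_{\rm off}$ are $O(1/d)$. If $z\in\mathcal S$ and $J_0z=m$, then
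$$
\mathcal J_{\rm diag}z=m-\mathcal J_{\rm off}z+(\mathrm{Id}-\Pi)\mathcal Jz .
$$
Since $|z|\le C|m|\le C\sqrt d\,\|m\|_\infty$, Cauchy–Schwarz gives
$$
\|z\|_\infty\le C\|m\|_\infty+Cd^{-1/2}|z|\le C\|m\|_\infty .
$$

**Step 2: a holomorphic inverse.** Complexify $\mathcal S$. For $\|z\|_\infty\le c$, every logit has imaginary part at most $1$, so $\Phi$ is holomorphic. Its derivative is
$$
\Phi'(z)=d\,\Pi\,\mathbb E_\pi\big[\sigma'(\eta_X(\xi^0+z))D_X^0D_X(\xi^0+z)^\top\big]\Pi .
$$
The absolute row and column sums of $\Phi'(z)-J_0$ are at most $C\|z\|_\infty$. The same bound therefore holds for its spectral norm.

By Step 1, there is a constant $\rho>0$ such that, for $\|m\|_\infty\le\rho$, the map
$$
z\mapsto z-J_0^{-1}\{\Phi(z)-m\} \tag{B.1}
$$
is a contraction of a fixed small $\ell_\infty$ ball. Its fixed point $F(m)=\Phi^{-1}(m)$ is a uniform limit of holomorphic iterates. It satisfies $\|F(m)\|_\infty\le C$ and $\|F'(m)\|_{2\to2}\le C$.

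The operator $k!\,F_k[\,\cdot\,,h_2,\dots,h_k]$ is the mixed derivative $\partial_{t_2}\cdots\partial_{t_k}F'(\sum_jt_jh_j)$ at zero. Apply Cauchy's estimate on the circles $|t_j|=\rho/(k\|h_j\|_\infty)$, and use $k^{k-1}\le e^kk!$. This gives
$$
\big\|F_k[\,\cdot\,,h_2,\dots,h_k]\big\|_{2\to2}\le C^k\prod_{j=2}^k\|h_j\|_\infty . \tag{B.2}
$$

**Step 3: bias.** Let $m=\Phi(\xi^\star-\xi^0)$. Then $\|m\|_\infty\le C\varepsilon$ and $F(m)=\xi^\star-\xi^0$. By independence of the batches, the $k$th correction in (4.2) has mean $F_k[m,\dots,m]$. Cauchy's estimate bounds the omitted tail by $(C\varepsilon)^{\lceil\log n\rceil}$, which is at most $n^{-20}$ for large $n$.

**Step 4: covariance.** Each coordinate of $dD_X^0\{Y-\sigma(\eta_X^0)\}$ is bounded by $Cd$. The second-moment matrix of this vector is at most $Cd\,\mathrm{Id}$. For $k\le\lceil\log n\rceil$, this and Bernstein's inequality give
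$$
\operatorname{Cov}(\hat m_{kj})\preceq C\frac{kd}{n'}\mathrm{Id},\qquad \mathbb E\|\hat m_{kj}\|_\infty^2\le C\varepsilon^2 .
$$
For a unit vector $x$, apply the Efron–Stein inequality over the $k$ batches. By (B.2),
$$
\operatorname{Var}\big\langle x,F_k[\hat m_{k1},\dots,\hat m_{kk}]\big\rangle\le k^2C^k\varepsilon^{2(k-1)}\,d/n' .
$$
The standard deviations for $k\ge2$ sum to at most $C\varepsilon\sqrt{d/n'}$.

For the linear term, $F_1=J_0^{-1}$. The row and column bounds of Step 2 also give $\|J(\xi^\star)-J_0\|_{2\to2}\le C\varepsilon$. Moreover,
$$
\mathbb E\big\langle x,\,D_X^0\{Y-\sigma(\eta_X^0)\}-D_X^\star\{Y-\sigma(\eta_X^\star)\}\big\rangle^2\le C\varepsilon^2/d .
$$
Hence $\operatorname{Cov}(F_1[\hat m]-\ell)\preceq C\varepsilon^2(d/n')\,\mathrm{Id}$. The formula for $\operatorname{Cov}(\ell)$ follows from the definition of $J$. ∎

**Remark (Computation).** The $k$th correction can be computed by iterating (B.1) $k$ times in the algebra $\mathbb R[t_1,\dots,t_k]/(t_1^2,\dots,t_k^2)$, which has dimension $2^k\le2n$. Everything after the pilot thus runs in polynomial time. Our pilot starts from a nonconvex maximization, but only the conclusion of Lemma 4.1 is used.

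### B.3. Proof of Theorem 4.3

Condition on pilots satisfying Lemma 4.1. Recall from (3.2) that $V_{\rm eff}\asymp W$. Quantities without hats or tildes are evaluated at $\xi^\star$.

**Step 1: long products.** Put $y_L=\alpha^\top\bar\Theta_L^+$ and $y_g=y_{g+1}A_g$. The row $y_g$ consists of a $1$ followed by the coordinates of $\theta_\alpha$ in frame $g$. Hence $\sum_g|y_g|^2\le CW$.

Let $E_g=\hat A_g-A_g$ and $e_g=\hat y_g-y_g$. Telescoping gives the exact identity
$$
e_g=e_LA_{L-1}\cdots A_g+\sum_{j=g}^{L-1}(y_{j+1}+e_{j+1})E_jA_{j-1}\cdots A_g . \tag{B.3}
$$
The first entry of $e_L$ and the first column of $E_j$ vanish. The products of links in (B.3) therefore act only through their lower-right $r\times r$ blocks. Each such block is the linear part of a change between two frames of Lemma 4.1, so it is bounded by $C$.

Since $L,d\le n$, (B.3) shows that an entrywise perturbation of size $n^{-20}$ changes the partial products, $\Psi$, $\nabla\Psi$, $R$ and $R'$ by $O(n^{-10})$. We may therefore center the estimates at their means and treat $\hat\xi$ and $\tilde\xi$ as exactly unbiased.

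Let $n'$ be the size of the part used. The rows of $Z_g$ have squared norm at most $C/d$, so Proposition 4.2 gives
$$
\mathbb E|E_g|^2\le C/n',\qquad \mathbb E|e_L|^2\le Cd|\alpha|^2/n' .
$$
The matrix $E_j$ is centered and independent of all later eras, and $e_{j+1}$ depends only on those eras. The terms of (B.3) are thus uncorrelated, and
$$
\max_g\mathbb E|e_g|^2\le C\frac W{n'}+C\frac L{n'}\max_g\mathbb E|e_g|^2 .
$$
Let $N_g$ be the lower-right block of $A_{g-1}\cdots A_1$, with $N_1=\mathrm{Id}$. The same argument applies to its rows. Since $L/n'\to0$,
$$
\max_g\mathbb E|e_g|^2\le CW/n',\qquad \max_g\mathbb E|\hat N_g-N_g|^2\le CL/n' . \tag{B.4}
$$
The nonlinear part of $e_1$ is $\sum_je_{j+1}E_jA_{j-1}\cdots A_1$. Its second moment is at most $CLW/n'^2$.

Write $\Psi=\delta_1^\top\nu$, where $\nu=V_1^\top w$ and $\delta_1$ holds the last $r$ entries of $y_1-\beta^\top\bar\Theta_1^-$. Then
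$$
|\hat\delta_1-\delta_1|=O_P(\sqrt{W/n'}),\qquad |\hat\nu-\nu|=O_P(\sqrt{d/n'}). \tag{B.5}
$$
For the third parts $n'\sim n$. With $z=\hat\xi-\xi^\star$, we conclude that
$$
\Psi(\hat\xi)-\psi=\langle\nabla\Psi,z\rangle+O_P\Big(\sqrt{\tfrac{L+d}n}\,\sqrt{\tfrac Wn}\Big). \tag{B.6}
$$

**Step 2: the gradient.** Before projection onto the spaces $\mathcal S$, the nonzero blocks of $\nabla\Psi$ are
$$
\begin{aligned}
\nabla_{\Theta_g^+}\Psi&=(y_{g+1}Z_{g+1})^\top(N_g\nu)^\top\quad(g<L),& \nabla_{\Theta_L^+}\Psi&=\alpha(N_L\nu)^\top,\\
\nabla_{\Theta_1^-}\Psi&=-\beta\nu^\top,& \nabla_{V_1}\Psi&=w\delta_1^\top .
\end{aligned}
$$
Hence $d|\nabla\Psi|^2\le CW$. Apply (B.4) and (B.5) to $\tilde\xi$, using the independence of $\tilde y_{g+1}$ and $\tilde N_g$. This gives
$$
d\,|\nabla\Psi(\tilde\xi)-\nabla\Psi|^2=O_P\big(W(L+d)/n_1\big)=o_P(W). \tag{B.7}
$$

**Step 3: the weights.** Under (4.1), $R_g$ always lies in the fixed space $\{[0,\rho]:Z_{g+1}\rho=0\}$. Adding such a $\rho$ to $\Theta_g^+$ adds $[0,\rho]$ to $R_g$ and changes no other mismatch. So $R'$ maps onto the product of these spaces and has an isometric right inverse.

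Each $R_g$ involves only two eras. It follows that $\|R'\|_{2\to2}\le C$ and $\|R'(\xi^0)-R'\|_{2\to2}\le C\varepsilon$. Thus $R'J^{-1}R'^\top$ has a bounded inverse on that product space. Set
$$
\Lambda=(R'J^{-1}R'^\top)^{-1}R'J^{-1}\nabla\Psi,\qquad \gamma=\nabla\Psi-R'^\top\Lambda,\qquad h=dJ^{-1}\gamma .
$$
These operator bounds and (B.7) give
$$
d|\Lambda|^2+d|\gamma|^2\le CW,\qquad d|\tilde\Lambda-\Lambda|^2=o_P(W),\qquad \hat V=d\,\gamma^\top J^{-1}\gamma+o_P(W). \tag{B.8}
$$

Near the truth, imposing (4.1) maps global factors smoothly into the manifold $\{R=0\}$. Conversely, multiplying the links maps this manifold smoothly to global factors. Both maps preserve the observed logits and the target. The supremum (3.1) can therefore be computed on $\ker R'$, where the information form is $J/d$.

By construction $R'h=0$, and $Jh/d-\nabla\Psi$ is orthogonal to $\ker R'$. So $h$ is the maximizer, and
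$$
V_{\rm eff}=h^\top Jh/d=d\,\gamma^\top J^{-1}\gamma,\qquad \langle H^\star,X\rangle=D_X^{\star\top}h_g\quad\text{in era }g .
$$
In particular $\hat V/V_{\rm eff}\to1$ in probability.

**Step 4: expansion and CLT.** We have exactly
$$
R_g(\hat\xi)=(R'z)_g-[0,z_{g+1}^-]E_g .
$$
Condition also on $\tilde\Lambda$, which is independent of $z$. The variables $\langle\tilde\Lambda_g,[0,z_{g+1}^-]E_g\rangle$ are centered and uncorrelated. Each has variance at most $Cd|\tilde\Lambda_g|^2/n^2$, so their sum is $O_P(\sqrt W/n)$.

Let $\ell=(\ell_g)_g$ collect the linear terms of Proposition 4.2. That proposition, (B.6) and (B.8) give
$$
\hat\psi-\psi=\langle\gamma,z\rangle+o_P(\sqrt{W/n})=\langle\gamma,\ell\rangle+o_P(\sqrt{W/n}).
$$
By Step 3, $\langle\gamma,\ell\rangle$ is the sum over eras of the average of $\phi$ on the third part. Replacing these by full-sample averages costs $O_P(\sqrt{\kappa W/n})$.

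Finally, $|\phi|\le C|h|\le C\sqrt{dV_{\rm eff}}$. Each standardized summand is $O(\sqrt{d/n})$, so Lindeberg's theorem applies.

**Step 5: the lower bound.** Use the deterministic frames $\theta\mapsto\theta-\mu_{g-1}$, with $\xi^0=\xi^\star$. Put $k=h/\sqrt{nV_{\rm eff}}$ and $\dot A_g=Z_{g+1}[0,k_g^+]$. Then $|k|^2\le Cd/n$ and $\sum_g|\dot A_g|^2\le C/n$.

Define $k'$ by $[0,k_g'^+]=[0,k_{g+1}^-]\dot A_g$ for $g<L$, with all other blocks zero. Then $|k'|\le C|k|/\sqrt n$. Because $Z_{g+1}k_{g+1}^-=0$, the curve
$$
\xi(t)=\xi^\star+tk+t^2k'
$$
has links $A_g+t\dot A_g$ and satisfies $R(\xi(t))=0$. It therefore defines rank-$r$ matrices $T_t$, which we write in the original coordinates so that $T_0=T^\star$.

For bounded $t$ we have $\|\xi(t)-\xi^\star\|_\infty\to0$. The Fisher information $\mathcal I_t$ of the whole sample about $t$ thus tends to $1$ uniformly. Applying Cauchy–Schwarz to (B.3) gives the bounds (B.4) and (B.5) deterministically along the curve, with $n'=n$. Step 2 then yields $d|\nabla\Psi(\xi(t))-\nabla\Psi|^2=o(W)$. Hence, uniformly for bounded $t$,
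$$
\frac{d}{dt}\psi(T_t)=\{1+o(1)\}\sqrt{V_{\rm eff}/n}.
$$

For a smooth prior density $p$ on $[-t_0,t_0]$ that vanishes at the endpoints, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by
$$
\frac{\big(\int\frac{d}{dt}\psi(T_t)\,p(t)\,dt\big)^2}{\int\mathcal I_t\,p(t)\,dt+\int p'(t)^2/p(t)\,dt}.
$$
The density $p(t)=t_0^{-1}\cos^2\{\pi t/(2t_0)\}$ makes the last integral equal to $\pi^2/t_0^2$. Let $n\to\infty$ and then $t_0\to\infty$. ∎

## Appendix C. Proofs for Section 5

### C.1. Proof of Theorem 5.1

Let $O_g$ be the rotation through the angle $2\pi g/L$ in a fixed plane containing $\Delta$. Define
$$
\mu_g'=\sum_{j=1}^gO_j\Delta,\qquad \theta_a'=\mu_g'+O_g(\theta_a-\mu_g)\quad(a\in\mathcal M_g),\qquad v_u'=O_j^{-\top}v_u\quad(u\in\mathcal U_j).
$$
Rotations preserve every bound in Assumption 2.2. Since $\mu_L'=0$ and $O_L=O_0=\mathrm{Id}$, the last generation coincides with the first.

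For models $a,b$ available in era $g$,
$$
\big|\theta_a'-\theta_b'-O_g(\theta_a-\theta_b)\big|\le C/L .
$$
Also $|O_j^{-1}O_g-\mathrm{Id}|\le C|g-j|/L$. The two logits of any comparison therefore differ by at most $C(1+\mathrm{age})/L$.

The divergence between Bernoulli laws with logits $\eta$ and $\eta'$ is at most $(\eta-\eta')^2/8$. The sampling rule is the same under both hypotheses, so the chain rule gives the stated bound. With current tasks it is $Cn/L$. The Bretagnolle–Huber and Pinsker inequalities give the bounds on testing errors.

For $r=1$, take $O_g=e^{g/L}$ instead. The same logit bounds hold, and Assumption 2.2 holds with $eB$. For uniform weights,
$$
\frac{\psi(T')}{\psi(T^\star)}=\frac1L\sum_{j=1}^Le^{(j-1)/L}\to e-1 .\qquad∎
$$

### C.2. Proof of Proposition 5.2

Use the decomposition of Section A.1, with one matrix $Q_p$ for each pool. Formula (A.1) applies to each pair $(g,p)$ with weight $q_{gp}$. Put $s_g'=t_g-t_{g-1}-P_g\Delta_g$. The vector in the first term of (A.1) becomes $s_g'+(P_g-Q_p)\Delta_g$.

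Since $|\Delta_g|\le B$, the part of the information form that involves $t,P,Q$ is comparable to
$$
\sum_g|s_g'|^2+\sum_{g,p}c_{gp}|P_g-Q_p|^2 .
$$
For uniform weights the target is
$$
\langle\Gamma,H\rangle=v_w^\top\sum_g\{s_g'+(P_g-Q_{p_0})\Delta_g\}+\delta^\top\zeta_w .
$$
The variables $s_g'$ contribute $L|v_w|^2$ to the supremum. By Thomson's duality between potentials and flows, $P$ and $Q$ contribute $|v_w|^2\mathcal E$.

The variable $\zeta$ contributes at most $C|\delta|^2/\sum_gq_{gp_0}$. This is at most $C\mathcal E$, because the total current $\delta$ enters $p_0$ through edges of total conductance $2\sum_gq_{gp_0}$. Hence $V_{\rm eff}\asymp L+\mathcal E$.

In the special design, routing all current along the chain costs $O(L^3)$. For $q>0$, routing each $\Delta_g$ directly to $\mathcal U_1$ costs $O(L/q)$. For the lower bound, give generation $g$ and pool $g$ the potential $g\,v_w$. Its energy is at most $C(L+qL^3)$. Its pairing with the sources is $\sum_g(g-1)v_w^\top\Delta_g\ge cL^2$. Duality gives $\mathcal E\ge cL^3/(1+qL^2)$. This expression is at least a constant multiple of $L$, so it is also the order of $V_{\rm eff}$. ∎
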